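# Pointwise versus Plug-in Prediction in High Dimensional Linear Models: From Normality to Non-normality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model, the value $\boldsymbol\beta^\top x$ at a random test point $x$ can be predicted by plugging in an estimate of $\boldsymbol\beta$, or by a pointwise estimator that may depend on $x$ nonlinearly. We ask how much this freedom can be worth when the predictors are an unknown invertible linear transformation of independent components, $r$ of which follow a law $\mu$ while the rest are normal. For every non-normal $\mu$ with finite moments and every $N\le c\sqrt r$, we construct a class of models with signal variance at most one on which a pointwise estimator has risk $O(N/\sqrt r)$, while every plug-in estimator based on $N$ observations has worst-case risk at least $1/2$. The dimension of the example is $\exp\{O(\sqrt r\log r)\}$. Conversely, if $\mu$ is a sub-Gaussian law convolved with a nondegenerate normal law, then $m\ge4$ unlabeled observations turn any pointwise estimator into a plug-in estimator, in any dimension, and inflate the risk by a factor $O(1+\sqrt r/m)$. Here errors over the test point are measured in $L^4$; mean squared error with bounded signal costs an extra logarithm. For non-normal $\mu$ of this type, the two bounds match when $m$ is at least the training sample size. Among laws with finite moments, only the normal law limits the advantage of pointwise prediction to a bounded number of observations and a constant factor in risk.

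**Keywords:** Cumulants, independent components, minimax lower bound, plug-in estimator, prediction

## 1 Introduction

Prediction is one of the main uses of high dimensional linear models. The usual procedure fits a coefficient vector $\hat{\boldsymbol\beta}$ once and reports $\hat{\boldsymbol\beta}^\top x$ at every test point. Zhao, Zhou and Liu (2024) proposed to replace this *plug-in* rule by a *pointwise* one, which treats $\gamma_x=\boldsymbol\beta^\top x$ as the parameter and is refitted for each $x$. They argued that $\gamma_x$ can be estimated well even when $\boldsymbol\beta$ cannot. For random test points, they compared their method with the LASSO under a normal design. In their Section 3.3, they remarked that normality is a convenience of the proofs and could be weakened to sub-Gaussianity.

In this paper, we study how far such a comparison can be pushed. We allow any pointwise estimator and any class of models, whether it is defined by sparse coefficients, decaying eigenvalues or other information. The competitor is the best plug-in estimator for that class. The answer depends sharply on whether the design is normal.

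For a fixed $x$, procedures tailored to $x$ have been studied extensively (Cai and Guo, 2017; Zhu and Bradic, 2018; Xie and Huang, 2026; Lu, 2026). Tripuraneni and Mackey (2020) showed that they can outperform ridge regression and the LASSO in particular directions. Their lower bounds concern those two estimators. For a random $x$, our question is that of improper versus proper learning. Nonlinear predictors are necessary in distribution-free, possibly misspecified regression (Shamir, 2015; Mourtada et al., 2021). They are unnecessary when the law of $x$ is known, since a predictor can then be projected onto the linear functions; see Asilis et al. (2025) for this argument in a general setting. When the law is unknown, carrying out the projection by least squares takes at least as many unlabeled points as there are predictors. We are not aware of earlier bounds of the right order for well-specified models with non-normal independent components.

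Let $r$ be the number of non-normal components and $\mu$ their law. We have two main results.

First, suppose that $\mu$ is a sub-Gaussian law smoothed by normal noise. Then order $\sqrt r$ unlabeled observations suffice to match any pointwise estimator by a plug-in estimator, up to a constant factor in an $L^4$ risk. The bound holds at every parameter value and involves neither the dimension nor the covariance matrix. The construction is an average of derivatives, as in Härdle and Stoker (1989). It exploits the classical fact that integration over subspaces is a smoothing operation (Natterer, 1986).

Second, order $\sqrt r$ observations are necessary for every non-normal $\mu$ with finite moments, however close to normal, provided the dimension may be large. This holds even if the observations have noiseless responses. The example uses the additivity of cumulants, which also underlies independent component analysis (Comon, 1994). It hides a polynomial in linear measurements, an idea borrowed from randomized encodings in cryptography (Ishai and Kushilevitz, 2000).

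Section 2 gives the framework and the conversion procedure. Section 3 contains the upper bound and Section 4 the lower bounds. Section 5 discusses what remains open. All proofs are in the Supplementary Materials after the references.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $\mu$. Those without subscripts may change between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$. For a multi-index $\alpha$ with $|\alpha|=t$, we put $\binom t\alpha=t!/\alpha!$.

## 2 A framework for comparing the two types of estimators

### 2.1 The model and the risks

Let $\mu$ have mean zero, variance one and finite moments of all orders. The data $\mathcal D$ consist of $n$ independent observations from

$$Y_i=X_i^\top\boldsymbol\beta+\epsilon_i,\qquad X_i=A\tilde X_i. \tag{2.1}$$

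Here $A\in\mathbb R^{p\times p}$ is invertible and unknown, and $\epsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$, for a fixed $\sigma\ge0$. The coordinates of $\tilde X_i$ are independent. The first $r$ have law $\mu$ and the others are standard normal. Thus $\Sigma=\operatorname{cov}(X_i)=AA^\top$; we do not normalize its diagonal. The test point $x$ is an independent copy of $X_i$.

A pointwise estimator $\hat\gamma_x$ is any Borel function of $(\mathcal D,x)$. For $2\le q\le4$, its risk is

$$R_q(\hat\gamma)=E\left[\{E(|\hat\gamma_x-\gamma_x|^q\mid\mathcal D)\}^{2/q}\right].$$

The case $q=2$ is the mean squared prediction error. For a plug-in estimator, $R_2=E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2$ and $R_2\le R_4\le CR_2$, so the choice of $q$ affects only constants.

A *class* $\mathcal P$ is a set of pairs $(\boldsymbol\beta,A)$ with a common dimension $p\ge r$ and $\|\boldsymbol\beta\|_\Sigma\le1$. The two minimax risks with $n$ observations are

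$$R^{\rm pw}_{n,q}(\mathcal P)=\inf_{\hat\gamma}\sup_{\mathcal P}R_q(\hat\gamma),\qquad R^{\rm pl}_n(\mathcal P)=\inf_{\hat{\boldsymbol\beta}}\sup_{\mathcal P}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2 .$$

The estimator $\hat{\boldsymbol\beta}=0$ shows that $R^{\rm pl}_n\le1$. The upper bounds use the following condition.

**Condition (S).** The law $\mu$ is that of $V+\tau Z$, where $\tau>0$, $V$ is sub-Gaussian, and $Z\sim N(0,1)$ is independent of $V$.

**Example 1.** Standardized finite mixtures of nondegenerate normal laws satisfy Condition (S). So does any standardized bounded variable observed with normal measurement error.

**Example 2.** The uniform law on $\{-1,1\}$ is sub-Gaussian but violates Condition (S).

### 2.2 A plug-in estimator built from a pointwise estimator

Suppose that we have $m\ge4$ further independent copies of $x$, without responses. Fix $0<\theta\le1/2$. Let $w$ be uniform on the ball of radius $\theta$ in $\mathbb R^3$, and define the unit vector $u=(\sqrt{1-\|w\|^2},w^\top)^\top$. For a smooth function $f$ and a matrix $\mathbf X\in\mathbb R^{4\times p}$, let

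$$Tf(\mathbf X)=E_u\,(\nabla f)(\mathbf X^\top u). \tag{2.2}$$

Lemma A.3 extends this definition, without reference to $(\boldsymbol\beta,A)$, to the nonsmooth functions we need.

**Algorithm 1: Conversion to a plug-in estimator**

1. Fit the pointwise estimator on $\mathcal D$, and put $f(x)=\hat\gamma_x$.
2. Form $J=\lfloor m/4\rfloor$ disjoint groups $\mathbf X_1,\dots,\mathbf X_J$ of four unlabeled points.
3. Return $\tilde{\boldsymbol\beta}=J^{-1}\sum_{j=1}^JTf(\mathbf X_j)$.

A larger $\theta$ gives more smoothing. For non-normal $\mu$, it also moves $\mathbf X^\top u$ away from the law of $x$, under which $f$ is known to be accurate.

## 3 Properties of the converted estimator $\tilde{\boldsymbol\beta}$

**Theorem 1.** *Assume Condition (S). Let $m\ge4$, $2<q\le4$ and $a=q/(q-2)$. Take $\theta^2=c_0/(a+\sqrt{ar})$ with $c_0$ sufficiently small. Then for every pointwise estimator, every dimension $p$ and every $(\boldsymbol\beta,A)$,*

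$$E\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2\le C\left(1+\frac{a+\sqrt{ar}}m\right)R_q(\hat\gamma).$$

*For $q=4$, the factor is at most $C(1+\sqrt r/m)$. If $\mu$ is normal, the choice $\theta=1/2$ gives the bound $49R_2(\hat\gamma)$.*

The theorem applies to the estimators of Zhao, Zhou and Liu (2024), with any basis and any initial estimator. Its proof conditions on $\mathcal D$. It therefore also covers covariate shift, provided the unlabeled points come from the test distribution and that distribution has the form assumed above.

For mean squared error we have the following consequence.

**Corollary 1.** *Assume Condition (S). Let $m\ge4$, $0<\eta\le1$ and $L=\log(e/\eta)$. If $R^{\rm pw}_{n,2}(\mathcal P)\le\eta$, then*

$$R^{\rm pl}_{n+m}(\mathcal P)\le C\eta\left(1+\frac{L+\sqrt{rL}}m\right).$$

## 4 Lower bounds for two types of non-normal designs

### 4.1 Components with an arbitrary non-normal law

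The next theorem is our main result. It does not need Condition (S).

**Theorem 2.** *Suppose that $\mu$ is not normal. There are constants $c_1,C_1$ such that, for every integer $1\le N\le c_1\sqrt r$ and every $0<\lambda\le1$, some class $\mathcal P$ with $\log p\le C_1\sqrt r\log r$ satisfies*

$$R^{\rm pw}_{0,4}(\mathcal P)\le C_1\lambda^2\frac N{\sqrt r},\qquad R^{\rm pl}_N(\mathcal P)\ge\frac{\lambda^2}2 .$$

*This holds for every noise level $\sigma\ge0$.*

Take $\lambda=1$ and $N=o(\sqrt r)$. Then a pointwise rule is consistent without any training data, while no plug-in estimator with $N$ observations is uniformly consistent.

We describe the idea of the construction. The predictor is $x=(g,h,z)$. The block $g$ holds the non-normal components, $h$ is normal, and the signal is $b^\top h$. The block $z$ consists of linear measurements of $(g,h)$, from which one can compute

$$Q(g)\,b^\top h+\delta\Phi(h).$$

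Here $\Phi$ is a random polynomial of degree of order $\sqrt r$, and $Q$ is a product of order $\sqrt r$ normalized sample cumulants. At a real observation $Q$ is of order one, so the signal is recovered with error of order $\delta$.

A linear predictor can in effect use only the gradient of this polynomial on the span of the training points. Mixing independent observations shrinks their higher cumulants, so on that span $Q$ is negligible except near the directions of the $N$ observations. The predictor thus receives about $N$ copies of $b$, each with noise variance of order $\delta^2\sqrt r$. Lemma B.2 makes this count precise.

**Remark 1.** In this example the response is independent of the non-normal components. The eigenvalues of $\Sigma$ are also sparse, since all but $O(r^{3/2})$ of them can be made arbitrarily small.

Combining the bounds gives the largest possible advantage of pointwise prediction.

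**Corollary 2.** *Suppose that $\mu$ satisfies Condition (S) and is not normal. Let $r\ge1$, $m\ge\max(n,4)$ and $0<\eta\le1$. Then, with the supremum taken over classes of all dimensions,*

$$\sup\left\{R^{\rm pl}_{n+m}(\mathcal P):R^{\rm pw}_{n,4}(\mathcal P)\le\eta\right\}\asymp\min\left\{1,\ \eta\left(1+\frac{\sqrt r}m\right)\right\}.$$

*With $R^{\rm pw}_{n,2}$ in place of $R^{\rm pw}_{n,4}$, the lower bound is unchanged and the upper bound grows by a factor of at most $\log(e/\eta)$.*

The bounds also characterize the normal law.

**Corollary 3.** *The law $\mu$ is normal if and only if there are $m$ and $C$, depending only on $\mu$, such that $R^{\rm pl}_{n+m}(\mathcal P)\le CR^{\rm pw}_{n,2}(\mathcal P)$ for all $n$, all $r$ and all classes $\mathcal P$.*

### 4.2 Binary components

Condition (S) cannot be weakened to sub-Gaussianity in Theorem 1.

**Proposition 1.** *Let $\mu$ be uniform on $\{-1,1\}$. For every $\eta>0$ there is a class with $p=r+1$ such that $R^{\rm pw}_{0,4}(\mathcal P)\le\eta$ and, for all $N<r$,*

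$$R^{\rm pl}_N(\mathcal P)\ge\frac45\left(1-\frac Nr\right).$$

This example hides the signal modulo a lattice, a device familiar from learning with errors (Regev, 2009).

## 5 Discussion

We have measured the advantage of pointwise prediction by the number of extra observations that a plug-in estimator needs to match it up to a constant factor. For the $L^4$ risk, and in the worst case over classes, this number is bounded for normal components. It has order $\sqrt r$ for non-normal components satisfying Condition (S), and order at least $r$ for binary components. Normality may be inessential in the analysis of a particular estimator, but it matters for this comparison.

Three questions remain open. The dimension in Theorem 2 is superpolynomial in $r$, and we do not know whether the gap persists in polynomial dimension under Condition (S). The sharp order in Corollary 2 is proved only for $m\ge n$. Finally, we do not know whether the logarithm in Corollary 1 is necessary.

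# Supplementary Materials

## A Proofs for Section 3

Let $\mathbf X$ have four independent rows distributed as $x$, and let $u$ be as in (2.2), independent of $\mathbf X$. We write $L^q(x)$ for the $L^q$ space of the law of $x$.

**Lemma A.1.** *Under Condition (S), every $\phi\in C_c^\infty(\mathbb R^p)$ satisfies*

$$\|E\,T\phi\|_\Sigma^2\le\frac1{\tau^2}E\phi(\mathbf X^\top u)^2,\qquad E\|T\phi\|_\Sigma^2\le\frac{12}{\tau^2\theta^2}E\phi(\mathbf X^\top u)^2 .$$

*Proof.* Since $\|\nabla\phi\|_\Sigma=\|A^\top\nabla\phi\|$, replacing $\phi$ by $\phi(A\,\cdot)$ reduces the claim to $A=I$. As $\tau\le1$, a standard normal coordinate also contains an independent $N(0,\tau^2)$ summand. Hence $\mathbf X=\mathbf V+\tau\mathbf Z$, where $\mathbf Z$ has independent standard normal entries and is independent of $\mathbf V$.

Condition on $\mathbf V$ and put $\phi_u(z)=\phi(\mathbf V^\top u+\tau z)$. Let $\phi_{u,j}$ be its Hermite component of degree $j$, with norms and inner products taken in the standard normal $L^2$ space. Because $\mathbf Z^\top u$ is standard normal, integration by parts gives

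$$\tau\|E_{\mathbf Z}\nabla\phi(\mathbf X^\top u)\|=\|\phi_{u,1}\|\le\|\phi_u\|.$$

Jensen's inequality proves the first claim.

Let $(w',u')$ be an independent copy of $(w,u)$, and put $t=u^\top u'$. Then $0\le t\le1-\|w-w'\|^2/2$, and $\mathbf Z^\top u$ and $\mathbf Z^\top u'$ have cross-covariance $tI$. By Mehler's formula (Janson, 1997), conditional expectation of one of these vectors given the other multiplies Hermite polynomials of degree $j$ by $t^j$. Therefore

$$\tau^2E_{\mathbf Z}\langle\nabla\phi(\mathbf X^\top u),\nabla\phi(\mathbf X^\top u')\rangle=\sum_{j\ge1}jt^{j-1}\langle\phi_{u,j},\phi_{u',j}\rangle\le\frac{\|\phi_u\|^2+\|\phi_{u'}\|^2}{\|w-w'\|^2},$$

where we used $jt^{j-1}\le(1-t)^{-1}$. Integration over the ball of radius $2\theta$ around $w$ gives $E_{w'}\|w-w'\|^{-2}\le6/\theta^2$. Averaging over $w,w'$ and $\mathbf V$ proves the second claim. ∎

**Lemma A.2.** *With $q,a,\theta$ as in Theorem 1, $E\phi(\mathbf X^\top u)^2\le C\|\phi\|_{L^q(x)}^2$.*

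*Proof.* Again take $A=I$, and fix $u$. Each of the first $r$ coordinates of $\mathbf X^\top u$ is distributed as $V_1+\Delta+\tau Z$, where

$$\Delta=(u_1-1)V_1+\sum_{i=2}^4u_iV_i$$

and the $V_i$ are independent copies of $V$. Its density with respect to $\mu$ is $E(\rho\mid V_1+\tau Z)$, where

$$\rho=E\left[\exp\{\Delta Z/\tau-\Delta^2/(2\tau^2)\}\mid V_1,Z\right],\qquad E\rho=1 .$$

We have $|u_1-1|\le\theta^2$ and $\sum_{i\ge2}u_i^2\le\theta^2$. Use the sub-Gaussian moment generating function of $V$ for an upper bound on $\rho$, and Jensen's inequality for a lower bound. This gives

$$|\log\rho|\le C\theta^2(1+V_1^2+Z^2).$$

For real $y$, we have $e^{ay}-1-a(e^y-1)\le a^2y^2e^{a|y|}$. Since $a\theta^2\le c_0$ and $V_1^2+Z^2$ is sub-exponential, it follows for small $c_0$ that $E\rho^a\le1+Ca^2\theta^4$.

The other coordinates of $\mathbf X^\top u$ are standard normal, and all coordinates are independent. By conditional Jensen, the density of $\mathbf X^\top u$ with respect to the law of $x$ has $L^a(x)$ norm at most $\exp(Car\theta^4)\le C$. Now apply Hölder's inequality, noting that $1/a+2/q=1$. ∎

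By these lemmas, $T$ extends to a bounded linear map $\bar T$ from $L^q(x)$ to square integrable random vectors. It satisfies

$$\|E\bar T\phi\|_\Sigma^2\le C\|\phi\|_{L^q(x)}^2,\qquad E\|\bar T\phi\|_\Sigma^2\le C\theta^{-2}\|\phi\|_{L^q(x)}^2. \tag{A.1}$$

For normal $\mu$, we may take $\tau=1$, and $\mathbf X^\top u$ has the law of $x$. Then (A.1) holds for $q=2$ and every $\theta\le1/2$, with constants $1$ and $12$.

**Lemma A.3.** *For $f(x)=\hat\gamma_x$, there is a Borel function $Tf$ of $(\mathcal D,\mathbf X)$, not depending on $(\boldsymbol\beta,A)$, which equals $\bar Tf$ almost surely whenever $f\in L^q(x)$. The map $\bar T$ sends $x\mapsto\boldsymbol\beta^\top x$ to $\boldsymbol\beta$.*

*Proof.* Let $f_j$ be the convolution of $f1\{|f|\le j\}$ with a smooth probability density supported in the ball of radius $1/j$. Then $Tf_j$ is defined by (2.2).

Suppose that $f\in L^q(x)$. The density of $x$ is positive and continuous, so $f_j\to f$ locally in $L^q$. Let $\chi_B\in C_c^\infty$ take values in $[0,1]$ and equal one on the ball of radius $B+1$. Then $\chi_Bf_j\to\chi_Bf$ in $L^q(x)$. On the event $\{\|\mathbf X\|\le B\}$, we have $Tf_j=T(\chi_Bf_j)$, which converges in probability to $\bar T(\chi_Bf)$. Letting $B\to\infty$ shows that $Tf_j\to\bar Tf$ in probability. For $f(x)=\boldsymbol\beta^\top x$, we have $Tf_j(\mathbf X)=\boldsymbol\beta$ for all large $j$, which proves the last claim.

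Convergence in probability is preserved under equivalent measures. It therefore holds when $\mathbf X$ has independent standard normal entries. Let $E_0$ denote expectation under that law, and let $j_i(\mathcal D)$ be the least $j\ge i$ with

$$\sup_{k,k'\ge j}E_0\min\{1,\|Tf_k-Tf_{k'}\|\}\le2^{-i}.$$

These indices are measurable and nondecreasing, and $Tf_{j_i}$ converges almost everywhere. Define $Tf$ as its limit, and as zero if the indices or the limit do not exist. ∎

**Proof of Theorem 1.** We may assume $R_q(\hat\gamma)<\infty$. Given $\mathcal D$, put $\phi(x)=\hat\gamma_x-\gamma_x$. By Lemma A.3, $\tilde{\boldsymbol\beta}-\boldsymbol\beta$ is the average of $J\ge m/8$ independent copies of $\bar T\phi$. Thus (A.1) gives

$$E(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2\mid\mathcal D)\le C\{1+(J\theta^2)^{-1}\}\|\phi\|_{L^q(x)}^2 .$$

Take expectations. For normal $\mu$, $q=2$ and $\theta=1/2$, the factor is $1+48/J\le49$. ∎

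**Proof of Corollary 1.** Take an estimator with worst-case risk at most $2\eta$, and clip it to $[-\eta^{-1/2},\eta^{-1/2}]$. Since $E\gamma_x^4\le C$, the error $\phi$ of the clipped estimator satisfies

$$E\phi^2\le4\eta+2E[\gamma_x^2;\gamma_x^2>1/\eta]\le C\eta,\qquad(E\phi^4)^{1/2}\le C/\eta .$$

Choose $q$ so that $a=2L$. Jensen's inequality and interpolation between $L^2$ and $L^4$ give

$$R_q\le(E|\phi|^q)^{2/q}\le(C\eta)^{1-1/L}(C/\eta)^{1/L}\le Ce^2\eta .$$

Apply Theorem 1. ∎

## B Proof of Theorem 2

A homogeneous polynomial $P(y)=\sum_\alpha P_\alpha y^\alpha$ of degree $d$ equals $\langle[P],y^{\otimes d}\rangle$ for a unique symmetric tensor $[P]$. Put $\|P\|=\|[P]\|$. This norm is invariant under rotations. If $\zeta$ has independent standard complex normal coordinates, its monomials are orthogonal and $E|\zeta^\alpha|^2=\alpha!$. This gives the classical identity (Bargmann, 1961)

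$$\|P\|^2=\sum_\alpha P_\alpha^2\frac{\alpha!}{d!}=\frac{E|P(\zeta)|^2}{d!}. \tag{B.1}$$

### B.1 A product of sample cumulants

The normal law is determined by its moments. Hence $\mu$ has a nonzero cumulant $\kappa$ of some order $\ell\ge3$. For $y\in\mathbb R^\ell$, define

$$F_0(y)=\kappa^{-1}\sum_{\{B_1,\dots,B_j\}}(-1)^{j-1}(j-1)!\prod_{i=1}^jy_i^{|B_i|}.$$

The sum is over the partitions of $\{1,\dots,\ell\}$, with blocks ordered by their least elements. This polynomial is homogeneous of degree $\ell$. If its arguments are independent and identically distributed, its mean is their $\ell$th cumulant divided by $\kappa$.

Let $G_0$ be an $N\times\ell$ matrix with independent entries of law $\mu$. There is $C_0\ge1$ such that, for all $N$ and all $\zeta\in\mathbb C^N$,

$$EF_0(G_0^\top\zeta)=S(\zeta):=\sum_{i=1}^N\zeta_i^\ell,\qquad E|F_0(G_0^\top\zeta)|^2\le C_0\|\zeta\|^{2\ell}. \tag{B.2}$$

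The identity follows from additivity of cumulants for real $\zeta$, and extends to complex $\zeta$ because both sides are polynomials. The inequality follows from $|F_0(y)|\le C\max_i|y_i|^\ell$ and the Marcinkiewicz–Zygmund bound $E|\sum_i\zeta_i(G_0)_{i1}|^{2\ell}\le C\|\zeta\|^{2\ell}$.

Set

$$K=\lceil4^{\ell+1}C_0\rceil,\qquad k=\lfloor\sqrt{r/(\ell K)}\rfloor,\qquad s=Kk,\qquad d=k\ell,\qquad D=d+1 .$$

With $c_1=1/(64\sqrt{\ell K})$, the assumption on $N$ gives $k\ge64N$ and $k\asymp\sqrt r$.

Choose $ks$ disjoint blocks of $\ell$ coordinates of $g\in\mathbb R^r$, and divide them into $k$ groups of $s$ blocks. Let $F_\nu(g)$ be the average of $F_0$ over the blocks of group $\nu$. Define

$$Q(g)=\prod_{\nu=1}^kF_\nu(g),\qquad\mathcal O=\Big\{\min_{1\le\nu\le k}F_\nu(g)\ge1/2\Big\}.$$

The polynomial $Q$ is homogeneous of degree $d$.

**Lemma B.1.** *If $g\sim\mu^{\otimes r}$, then $E[Q(g)^{-4};\mathcal O]\le e^3$ and $\Pr(\mathcal O^c)\le Ck^{-2}$.*

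*Proof.* The $F_\nu(g)$ are independent, with mean one and variance at most $C_0/s\le1/(256k)$. By Taylor's theorem, $y^{-4}\le1-4(y-1)+640(y-1)^2$ for $y\ge1/2$. The right side is positive for $y<1/2$. Hence $E[F_\nu^{-4};F_\nu\ge1/2]\le1+3/k$, which proves the first claim. The second follows from $E(F_\nu-1)^6\le Cs^{-3}$, Markov's inequality and a union bound. ∎

**Lemma B.2.** *Let $G\in\mathbb R^{N\times r}$ have independent entries of law $\mu$, and put $P_G(u)=Q(G^\top u)$ for $u\in\mathbb R^N$. Then $E\|P_G\|^2\le9N$.*

*Proof.* By (B.1), (B.2) and independence of the blocks,

$$E\|P_G\|^2\le\frac1{d!}E_\zeta\left\{|S(\zeta)|^2+\frac{C_0}s\|\zeta\|^{2\ell}\right\}^k .$$

The variable $\|\zeta\|^2$ has the Gamma law with shape $N$ and is independent of $\zeta/\|\zeta\|$. Writing $B_t=\|S^t\|^2$ and expanding the power, we obtain

$$E\|P_G\|^2\le\sum_{j=0}^k\binom kj\left(\frac{C_0}s\right)^jB_{k-j}\prod_{i=d-\ell j+1}^d\frac{N-1+i}i. \tag{B.3}$$

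The factors in the last product decrease with $i$. Since $N\le d$, that product is at most $\binom{N-1+d}d^{\ell j/d}\le4^{\ell j}$.

Next we bound $B_t$. Concatenating $\ell$ words with letter counts $\alpha$ shows that $\binom{\ell t}{\ell\alpha}\ge\binom t\alpha^\ell$. Because $\ell\ge3$,

$$B_t=\sum_{|\alpha|=t}\binom t\alpha^2\binom{\ell t}{\ell\alpha}^{-1}\le\sum_{|\alpha|=t}\binom t\alpha^{-1}. \tag{B.4}$$

Suppose that $t\ge32N$. The multi-indices with an entry equal to $t-j$, for some $j\le t/4$, contribute at most

$$N\sum_{j\le t/4}\binom{N-1+j}j\binom tj^{-1}=N\sum_{j\le t/4}\prod_{i=0}^{j-1}\frac{N+i}{t-i}\le N\sum_{j\ge0}(3/8)^j\le2N .$$

For any other multi-index, some subset of the entries has a sum $t'\in[t/4,3t/4]$. Then $\binom t\alpha\ge\binom t{t'}\ge2^{t/4}$. The total number of multi-indices is at most

$$\{e(1+t/N)\}^N\le(33e)^{t/32}\le2^{t/4}.$$

These multi-indices therefore contribute at most one, and $B_t\le3N$.

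This covers $t=k-j$ for $j\le k/2$. For $j>k/2$, (B.4) gives $B_{k-j}\le2^{k-j+N}\le4^j$. In all cases $B_{k-j}\le3N4^j$. Now (B.3) yields

$$E\|P_G\|^2\le3N(1+4^{\ell+1}C_0/s)^k\le3eN\le9N.\qquad∎$$

### B.2 The class and the pointwise estimator

We first take $\lambda=1$. Set

$$p_0=100Nd^2,\qquad p_1=r+p_0,\qquad p=p_1+p_1^d,\qquad\delta^2=10^5N/D .$$

Then $\log p\le C\sqrt r\log r$ and $\delta^2\asymp N/\sqrt r$.

Let $g\sim\mu^{\otimes r}$, $h\sim N(0,I_{p_0})$ and $\xi\sim N(0,I_{p_1^d})$ be independent, and write $\bar x=(g,h)$. We regard vectors and tensors over $\mathbb R^{p_0}$ as supported on the $h$ coordinates of $\mathbb R^{p_1}$.

The parameters are a vector $b\in\mathbb R^{p_0}$ and two tensors of order $D$. The tensor $W$ is symmetric over $\mathbb R^{p_0}$. The tensor $W'$ is over $\mathbb R^{p_1}$ and is orthogonal to all symmetric tensors. For numbers $\Lambda,\psi>0$ to be chosen below, define

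$$M=[\,Q(g)\,b^\top h\,]+\delta p_0^{-D/2}W+\Lambda W'.$$

The first term is the symmetric tensor of the indicated polynomial in $\bar x$. View $M$ as a $p_1\times p_1^d$ matrix whose rows are indexed by the first tensor index. The model is

$$x=(g,h,z),\qquad z=M^\top\bar x+\psi\xi,\qquad\boldsymbol\beta=(0,b,0).$$

It has the form (2.1) with an invertible block triangular matrix $A$, and $\|\boldsymbol\beta\|_\Sigma=\|b\|$.

Put $\Phi(h)=p_0^{-D/2}\langle W,h^{\otimes D}\rangle$. Since $W'$ is orthogonal to $\bar x^{\otimes D}$,

$$\langle z,\bar x^{\otimes d}\rangle=Q(g)\,b^\top h+\delta\Phi(h)+\psi\langle\xi,\bar x^{\otimes d}\rangle .$$

Define $\hat\gamma_x=\langle z,\bar x^{\otimes d}\rangle/Q(g)$ on $\mathcal O$, and $\hat\gamma_x=0$ otherwise. This rule uses no training data.

Take the prior under which $\omega=(\sqrt{5p_0/4}\,b,W,W')$ is a standard normal vector in its Euclidean space. Averaging over the prior and over $h$ gives

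$$E\Phi(h)^4=3E(\|h\|^2/p_0)^{2D}\le3\exp(4D^2/p_0)\le4 .$$

On $\mathcal O$ we have $Q\ge2^{-k}$. We may therefore choose $\psi$ so small that $\psi^4E[\langle\xi,\bar x^{\otimes d}\rangle^4Q^{-4};\mathcal O]\le\delta^4$. Lemma B.1 and the independence of $g$ and $h$ now give

$$E_\omega E_x(\hat\gamma_x-\gamma_x)^4\le C\delta^4+Ck^{-2}\le C_2\delta^4,$$

whatever the value of $\Lambda$.

Let $\mathcal G$ be the set of $\omega$ with $\|b\|\le1$ and $E_x(\hat\gamma_x-\gamma_x)^4\le100C_2\delta^4$. Let $\mathcal P$ be the corresponding class. Then

$$R^{\rm pw}_{0,4}(\mathcal P)\le C\delta^2\le CN/\sqrt r .$$

By the inequalities of Chebyshev and Markov, $\Pr(\mathcal G^c)\le32/p_0+0.01\le0.02$.

### B.3 Directions that the data do not reveal

Let $G$ and $H$ collect the $g$ and $h$ blocks of the $N$ observations as rows. They are independent of $\omega$, and $H$ has rank $N$ almost surely. Choose measurably an orthonormal basis $\mathcal V$ of $\ker H$, and fix $v\in\mathcal V$. Define

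$$\tilde Q(h)=P_G\big((HH^\top)^{-1}Hh\big),\qquad U_v(\bar x)=(v^\top h)\{Q(g)-\tilde Q(h)\}.$$

At a point $\bar x=\sum_iu_i\bar x_i+tv$, both $Q(g)$ and $\tilde Q(h)$ equal $P_G(u)$. Thus $U_v$ vanishes on the span of $\bar x_1,\dots,\bar x_N,v$.

Let $v_1,v_2,\dots$ be an orthonormal basis of the orthogonal complement of that span. In coordinates adapted to this decomposition, every monomial of $U_v$ contains some $v_j^\top\bar x$. Hence $U_v(\bar x)=\sum_j(v_j^\top\bar x)P_j(\bar x)$ for homogeneous polynomials $P_j$ of degree $d$. The tensor $\dot M_v=\sum_jv_j\otimes[P_j]$, which can be chosen measurably, has symmetric part $[U_v]$ and satisfies

$$\dot M_v^\top\bar x_i=0\quad(1\le i\le N),\qquad\dot M_v^\top v=0. \tag{B.5}$$

Consider the direction $\dot\omega_v$ in the parameter space given by

$$\dot b=v,\qquad\dot W=-\delta^{-1}p_0^{D/2}\,[(v^\top h)\tilde Q(h)],\qquad\dot W'=\Lambda^{-1}(\dot M_v-[U_v]).$$

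Moving $\omega$ by $t\dot\omega_v$ changes $b$ by $tv$ and $M$ by $t\dot M_v$. By (B.5) and $Hv=0$, this leaves all observed predictors, all responses and the row $v^\top M$ unchanged.

It remains to bound the length of $\dot\omega_v$. Let $s_{\min}$ be the smallest singular value of $H$. For $t>0$, we have $s_{\min}\ge\sqrt{p_0}-\sqrt N-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Let $\mathcal E$ be the event, determined by $(G,H)$, that

$$s_{\min}\ge\sqrt{p_0}\left(1-\frac1{2d}\right),\qquad\|P_G\|^2\le900N,\qquad\max_{v\in\mathcal V}\|\dot M_v\|^2\le\frac{\Lambda^2p_0}{24}.$$

The first condition fails with probability at most $e^{-8}$, by taking $t=4$. The second fails with probability at most $0.01$, by Lemma B.2. The tensors $\dot M_v$ do not depend on $\Lambda$, so we can fix $\Lambda$ large enough that the third fails with probability at most $0.01$. Thus $\Pr(\mathcal E)\ge0.97$.

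The polynomial $\tilde Q$ does not involve the coordinate $v^\top h$. By (B.1), on $\mathcal E$,

$$\|(v^\top h)\tilde Q\|^2=\frac{\|\tilde Q\|^2}D\le\frac{s_{\min}^{-2d}\|P_G\|^2}D\le\frac{3600N}{Dp_0^d}.$$

Consequently $\|\dot W\|^2\le3600Np_0/(\delta^2D)\le p_0/24$. Also $\|\dot W'\|\le\|\dot M_v\|/\Lambda$, because symmetrization is an orthogonal projection. Hence, on $\mathcal E$,

$$\|\dot\omega_v\|^2\le\frac{5p_0}4+\frac{p_0}{24}+\frac{p_0}{24}=\frac{4p_0}3. \tag{B.6}$$

### B.4 The risk of a plug-in estimator

Write any estimator as $\hat{\boldsymbol\beta}=(\hat a,\hat c)$, where $\hat a$ multiplies $\bar x$ and $\hat c$ multiplies $z$. Then

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2\ge\|\hat a+M\hat c-b\|^2\ge\sum_{v\in\mathcal V}\Delta_v^2,\qquad\Delta_v=v^\top\hat a+v^\top M\hat c-v^\top b .$$

Condition on $G,H$ and all noise variables, and decompose $\omega=\omega_\perp+t\dot\omega_v$ orthogonally. Then $t\sim N(0,\|\dot\omega_v\|^{-2})$ is independent of $\omega_\perp$. By Section B.3, the quantities $\hat a$, $\hat c$ and $v^\top M$ do not depend on $t$. Thus $\Delta_v+t$ is a function of $\omega_\perp$.

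Put $\varsigma^2=3/(4p_0)$. On $\mathcal E$, (B.6) shows that $\Delta_v$ is normal given $\omega_\perp$, with variance at least $\varsigma^2$. Therefore $|\Delta_v|$ is stochastically larger than $\varsigma|Z|$, where $Z\sim N(0,1)$. Since $E\min(Z^2,4)\ge0.9$,

$$E[\Delta_v^2;\mathcal G]\ge E\min(\Delta_v^2,4\varsigma^2)-4\varsigma^2\Pr(\mathcal G^c)\ge(0.9\times0.97-0.08)\varsigma^2\ge0.79\varsigma^2 .$$

The set $\mathcal V$ has $p_0-N\ge0.99p_0$ elements. It follows that

$$\sup_{\mathcal P}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_\Sigma^2\ge0.99\times0.79\times\tfrac34>\tfrac12 .$$

For general $\lambda$, keep the design and replace $\boldsymbol\beta$ and $\hat\gamma_x$ by $\lambda\boldsymbol\beta$ and $\lambda\hat\gamma_x$. The data are still unchanged along each $\dot\omega_v$, so the same argument multiplies both bounds by $\lambda^2$. ∎

## C Remaining proofs for Section 4

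**Proof of Corollary 2.** The upper bounds follow from Theorem 1, Corollary 1 and $R^{\rm pl}_{n+m}\le1$. Since $R_2\le R_4$, it suffices to prove the lower bound for $q=4$. Put $N=n+m\le2m$.

If $N\le c_1\sqrt r$, apply Theorem 2 with $\lambda^2=\min\{1,\eta\sqrt r/(C_1N)\}$. In this case $1+\sqrt r/m\asymp\sqrt r/N$.

Otherwise $1+\sqrt r/m\le C$. Take $A=I$ and $p=r+2N$. Let $\boldsymbol\beta$ range over the sphere of squared radius $\eta/2$ in the $2N$ normal coordinates. The zero predictor has $R_4=\sqrt3\eta/2\le\eta$. Under the uniform prior, the component of $\boldsymbol\beta$ in the null space of the normal block of the design has a symmetric posterior. Its expected squared norm is $\eta/4$, so $R^{\rm pl}_N\ge\eta/4$. ∎

**Proof of Corollary 3.** For normal $\mu$, use the last statement of Theorem 1. For non-normal $\mu$, fix any $m$, apply Theorem 2 with $N=m+1$ and $\lambda=1$, and let $r\to\infty$. Then $R^{\rm pw}_{1,2}\to0$ while $R^{\rm pl}_{1+m}\ge1/2$. ∎

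**Proof of Proposition 1.** Let $g$ be uniform on $\{-1,1\}^r$, let $\xi\sim N(0,1)$, and put $B=4\sqrt r$. The class consists of the models

$$x=\big(g,\ (b+B\nu)^\top g+\psi\xi\big),\qquad\boldsymbol\beta=(b,0),\qquad\|b\|=1,\quad\nu\in\mathbb Z^r .$$

Let $\hat\gamma_x$ be the representative of $x_p$ modulo $B$ in $[-B/2,B/2)$. Since $|b^\top g|\le B/4$, the error equals $\psi\xi$ when $|\psi\xi|<B/4$, and its absolute value never exceeds $3B/4$. It is therefore bounded by $3\psi|\xi|$, and $R_4\le\eta$ for small $\psi$.

For the lower bound, let $b$ be uniform on the sphere and, independently, let $\nu$ be uniform on $\{1,\dots,L\}^r$. Let $G$ collect the $g$ blocks of the $N$ observations. Reveal $G$, $Gb$, $G\nu$ and the noise variables, which together determine the data.

Conditionally, $b$ and $\nu$ are independent. The trace $t$ of the conditional covariance of $b$ is the squared norm of its projection onto $\ker G$. Hence $t\le1$ and $Et\ge1-N/r$.

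The vector $\nu$ is conditionally uniform on a set of lattice points. That set is a singleton with probability at most $(2rL+1)^N/L^r$, which tends to zero as $L\to\infty$. Otherwise, the trace of the conditional covariance of $\nu$ is at least $1/4$. In that case, for $\hat{\boldsymbol\beta}=(\hat a,\hat c)$, the conditional risk is at least

$$E\|\hat a+(\hat c-1)b+\hat cB\nu\|^2\ge(\hat c-1)^2t+4\hat c^2\ge\frac{4t}{4+t}\ge\frac{4t}5 .$$

Take expectations and let $L\to\infty$. ∎
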